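# The Minimax Risk of Projective Sparse Quadratic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng, Zhang and Hao apply quadratic discriminant analysis (QDA) after sparse sliced average variance estimation (SAVE). They bound the excess misclassification risk by $\{s^2\log p/(n\sigma^2)\}^{1/3}$, where $s$ is the sparsity and $\sigma$ is the smallest nonzero singular value of the SAVE matrix. We determine the minimax excess risk up to constants, given any small prescribed lower bounds on the singular values. The classes are Gaussian with bounded, well-conditioned parameters, the number of classes and the structural dimension are fixed, and no margin condition is imposed. For two classes only the three largest singular values matter. If all nonzero singular values are bounded away from zero, the risk is $s\log(ep/s)/n$, plus $n^{-3/4}$ in dimension one and $(\log n)/n$ in dimension two. For three or more classes the smallest singular value governs the risk, and a term $n^{-1/2}$ is unavoidable. When the smallest singular value exceeds $s/\sqrt n$ by a logarithmic factor, a polynomial-time rule is minimax up to logarithms. Below that level, a reduction from sparse principal component analysis gives conditional evidence that efficient rules must pay $s^2$ in place of $s$.

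**Keywords:** Anti-Concentration; Computational Lower Bound; Minimax Rate; Sufficient Dimension Reduction.

## 1 Introduction

We consider classification from $n$ independent observations of $(Y,X)\in\{1,\dots,K\}\times\mathbb R^p$ under the QDA model

$$\Pr(Y=k)=\pi_k,\qquad X\mid(Y=k)\sim N(\mu_k,\Sigma_k).\tag{1}$$

In this model the central subspace is the subspace targeted by SAVE (Cook and Weisberg, 1991; Cook and Yin, 2001). The Bayes rule $\phi^*$ can be computed from the projection of $X$ onto it (Pardoe et al., 2007). Zeng, Zhang and Hao, henceforth ZZH, build a high-dimensional classifier $\widehat\phi$ on this fact. When the subspace has dimension $d$ and involves $s$ predictors, their Theorem 4 gives, with high probability,

$$R(\widehat\phi)-R(\phi^*)\lesssim\{s^2\log p/(n\sigma^2)\}^{1/3},\tag{2}$$

where $R$ is the misclassification probability. This bound raises three questions. What is the right exponent? Is $\sigma$ the right measure of signal? Is the factor $s^2$ necessary?

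The available optimality theory for sparse QDA does not answer them. Cai and Zhang (2021) obtain bounds that match up to $\log^2n$ under entrywise sparsity of $\Sigma_2^{-1}-\Sigma_1^{-1}$. That matrix can have $s^2$ nonzero entries here. Moreover, like Li and Shao (2015) and Jiang et al. (2018), they assume that the discriminant function has a bounded density near zero. A quadratic function of one or two Gaussian variables can violate this assumption, and these are the dimensions of most interest in dimension reduction.

We find the minimax excess risk without a density assumption. Suppose that the $j$th singular value of the SAVE matrix is at least $\tau_j$, and put

$$\varepsilon^2=s\log(ep/s)/n,\qquad \bar\tau_j=\tau_j\vee\varepsilon .$$

For fixed $K$ and $d$, bounded and well-conditioned parameters, $d<s<p$, and $\tau_1,\varepsilon$ below a small constant, the answer is given in Table 1.

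| Classes | Dimension | Order of the minimax excess risk |
|---|---|---|
| $K=2$ | $d=1$ | $\varepsilon^2/\bar\tau_1+n^{-3/4}\bar\tau_1^{-1/2}$ |
| $K=2$ | $d=2$ | $\{\varepsilon^2+n^{-1}\log(n\bar\tau_2^2)\}/\sqrt{\bar\tau_1\bar\tau_2}$ |
| $K=2$ | $d\ge3$ | $\varepsilon^2\{1+\log(\bar\tau_2/\bar\tau_3)\}/\sqrt{\bar\tau_1\bar\tau_2}$ |
| $K\ge3$ | $d\ge1$ | $\varepsilon^2/\bar\tau_d+n^{-1/2}$ |

Table 1: The rates of Theorem 2. One classifier attains them without knowing the $\tau_j$.

For such Gaussian models, we also show that the classifier of ZZH satisfies (2) with exponent $1/2$ under their conditions for subspace recovery. The exponent rises to $3/4$ when $K=2$, and to $1$ when also $d\ge3$. None of these three exponents can be increased.

For $K=2$ and $d\ge4$, the smallest singular value is absent from Table 1. It nevertheless matters for computation. The eigen-gap condition of ZZH is, up to logarithms, sufficient for attaining the table in polynomial time. Without it, our polynomial-time bound has $s^2$ in place of $s$, and a substantial improvement would solve sparse principal component detection in its conjectured hard regime.

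### 1.1 Notation and organization of the paper

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_j(A)$ for the $j$th largest singular value, and $P_{\mathcal T}$ for the orthogonal projection onto $\mathcal T$. Unless stated otherwise, constants, including those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $K$, $d$ and the number $m$ in (C1) below. The excess risk is $\mathcal E(\phi)=R(\phi)-R(\phi^*)$.

Section 2 describes the model and Section 3 the classifiers. Sections 4 and 5 give the statistical and computational results, and Section 6 discusses their scope. All proofs are in the Supplementary Materials at the end.

## 2 Population model and parameterization

### 2.1 Sparse models with a prescribed spectrum

Let $\Sigma=\mathrm{Cov}(X)$, $\Delta_k=\Sigma_k-\Sigma$ and $M_k=\Sigma^{-1}\Delta_k$. The SAVE subspace is $\mathcal S=\mathrm{span}(M_1,\dots,M_K)$. The active set $\mathcal A$ is the union of the supports of its vectors. As in ZZH, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $(M_{1,\mathcal{AA}},\dots,M_{K,\mathcal{AA}})$, padded with zeros.

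Fix $m\ge2K$ and $\tau_1\ge\dots\ge\tau_d\ge0$, and set $\tau_j=0$ for $j>d$. Let $\Theta$ be the class of models (1) satisfying the following conditions.

**(C1)** For each $k$, $\pi_k\ge1/m$, $\|\mu_k\|\le m$, and the eigenvalues of $\Sigma_k$ lie in $[1/m,m]$.

**(C2)** $\dim\mathcal S\le d$ and $|\mathcal A|\le s$.

**(C3)** $\sigma_j\ge\tau_j$ for $j=1,\dots,d$.

Condition (C1) implies $\sigma_1\lesssim1$. The $\tau_j$ may vanish or depend on $n$. For $t>0$ define

$$\rho(t)=\begin{cases}\dfrac{1+\log\{(\tau_2\vee t)/(\tau_3\vee t)\}}{\sqrt{(\tau_1\vee t)(\tau_2\vee t)}},&K=2,\\[2mm] 1/t,&K\ge3,\end{cases}$$

$$F(t)=t^2\rho(t),\qquad\psi(t)=t^2\rho(t\vee\tau_d),$$

with $F(0)=\psi(0)=0$. The function $\rho$ is nonincreasing, while $t\rho(t)$ is nondecreasing and at most one. Hence $F$ and $\psi$ are nondecreasing, and

$$\frac{t^2}{\tau_1\vee t}\le\psi(t)\le F(t)\le t,\qquad G(t')\le\Big(1+\frac{t'^2}{t^2}\Big)G(t)\quad\text{for }G\in\{F,\psi\}.\tag{3}$$

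We will see that $F(t)$ is the cost of an arbitrary error of size $t$ in the discriminant function. The smaller quantity $\psi(t)$ is the cost when that error comes from the projection.

### 2.2 A reparameterization of the SAVE subspace

It is convenient to separate means from covariances. Let

$$N_k=\Sigma_1^{-1}(\Sigma_k-\Sigma_1),\qquad N=\big(\Sigma_1^{-1}(\mu_2-\mu_1),\dots,\Sigma_1^{-1}(\mu_K-\mu_1),N_2,\dots,N_K\big).$$

For $J\subseteq\{1,\dots,p\}$, let $N^J$ be obtained by deleting from each block $N_k$ the columns outside $J$.

**Proposition 1.** *For every model in $\Theta$, $\mathrm{span}(N)=\mathcal S$ and $\sigma_j(N)\gtrsim\tau_j$. If $J\supseteq\mathcal A$, then the rows $J$ of $N^J$ form the matrix $N$ of the marginal model $(Y,X_J)$, and the other rows vanish. Moreover, for every orthogonal projection $P$,*

$$\|(I-P)N\|\lesssim\|(I-P)N^J\|.\tag{4}$$

Inequality (4) is a quantitative counterpart of Theorem 1 of ZZH, which shows that the active columns suffice to span $\mathcal S$.

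## 3 Projective classifiers

Both classifiers below first construct $\widehat\beta\in\mathbb R^{p\times d}$ with orthonormal columns. They then fit classical QDA to $(Y,\widehat\beta^\top X)$ on a fresh part of the sample. If that fit is undefined, they return class 1.

### 3.1 Minimum-distance subspace estimation

Let $\Xi_k=\mathrm E\{1(Y=k)\widetilde X\widetilde X^\top\}$, where $\widetilde X=(1,X^\top)^\top$. For $\Xi=(\Xi_1,\dots,\Xi_K)$, let $\|\Xi\|_{(2s)}$ be the largest spectral norm of a principal submatrix of some $\Xi_k$ involving the constant coordinate and at most $2s$ predictors.

Compute the empirical version $\widehat\Xi$ from half of the sample. Among the models satisfying (C1) and (C2), choose one that minimizes $\|\Xi-\widehat\Xi\|_{(2s)}$ to within $\varepsilon$. Searching a countable dense set makes this choice measurable. Let $\widehat\beta$ span a $d$-dimensional space containing the SAVE subspace of the chosen model. We call the resulting classifier $\widehat\phi_{\rm md}$.

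### 3.2 Columnwise subspace estimation

Split the sample into three parts of nearly equal size. A *round* takes a finite set $\mathcal U$ of unit vectors and one part of the sample. Its *targets* are the vectors $x=\Sigma_1^{-1}y$, where $y=\mu_k-\mu_1$ or $y=(\Sigma_k-\Sigma_1)u$ with $u\in\mathcal U$. Estimate each target by

$$\widehat x\in\arg\min\{\|x\|_1:\|\widehat\Sigma_1x-\widehat y\|_\infty\le\lambda\},\qquad\lambda=C\sqrt{\log(p\vee n)/n},\tag{5}$$

using within-class sample moments and a large constant $C$. Set $\widehat x=0$ if (5) is infeasible. Among the spans of at most $d$ estimates, select one whose largest distance to an estimate is smallest. Enlarge it to dimension $d$ if needed.

The first round uses the coordinate vectors. The second uses the coordinate vectors together with an orthonormal basis of the first output. QDA is fitted to the second output on the third part. This gives $\widehat\phi_{\rm col}$, which is computable in polynomial time for fixed $d$.

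### 3.3 Comparison with existing literature

The construction in Section 3.2 combines known ideas. Program (5) is a Dantzig selector (Candès and Tao, 2007). Estimating individual columns and retaining a few is due to Jin and Luo (2025). Refining an initial subspace on fresh data follows Gao et al. (2017) and Tan et al. (2020). Our contribution concerns the classification risk.

Other projective QDA methods include Gaynanova and Wang (2019), Wu and Hao (2022), and Wang and Wang (2026). Wang et al. (2021) study when classification is possible with rare and weak signals. To our knowledge, the minimax risk over sparse central subspaces has not been determined before.

Passing from small-ball probabilities to excess risk is the usual plug-in argument (Audibert and Tsybakov, 2007). The exponent $3/4$ is related to the square-root small-ball bound for quadratics of Carbery and Wright (2001). A geometric mean of leading eigenvalues appears in the density bound of Götze et al. (2019) for positive quadratic forms. Our forms are indefinite, which produces the logarithm in $\rho$. These tools lead to $F$. Obtaining $\psi$ requires showing that a projection error is small precisely where the discriminant function is flat.

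## 4 Theoretical properties

The first result is deterministic and applies to any subspace estimator. Let $\widehat\beta\in\mathbb R^{p\times d}$ have orthonormal columns, and put

$$r=\|(I-P_{\widehat\beta})N\|,\qquad\zeta=\|(I-P_{\widehat\beta})P_{\mathcal S}\|.$$

Let $\widehat\phi$ be the QDA rule on $\widehat\beta^\top X$ with priors $\widehat\pi_k$, means $\widehat\eta_k$ and covariances $\widehat\Psi_k$. Define

$$b=1\wedge\max_k\big\{|\widehat\pi_k-\pi_k|+\|\widehat\eta_k-\widehat\beta^\top\mu_k\|+\|\widehat\Psi_k-\widehat\beta^\top\Sigma_k\widehat\beta\|\big\},$$

with $b=1$ if the fit is undefined.

**Theorem 1** (Cost of projection). *For every model in $\Theta$,*

$$\mathcal E(\widehat\phi)\lesssim\min\{\psi(r),\zeta^2\}+F(b).$$

Thus the subspace error always enters quadratically, even when the discriminant function has an unbounded density.

**Theorem 2** (Minimax excess risk). *There is a constant $c_0>0$ such that, if $d<s<p$, $\tau_1\le c_0$ and $\varepsilon\le c_0$, then*

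$$\inf_{\widehat\phi}\sup_\Theta\mathrm E\,\mathcal E(\widehat\phi)\asymp\psi(\varepsilon)+F(n^{-1/2}).$$

*The infimum is over all classifiers, and $\widehat\phi_{\rm md}$ attains this order. For every classifier, an excess risk of this order also occurs with probability bounded away from zero under some model in $\Theta$.*

Table 1 follows by substituting for $\rho$. When $\tau_d\le\varepsilon$, or when $K=2$ and $d\ge3$, one uses $F(n^{-1/2})\le F(\varepsilon)=\psi(\varepsilon)$.

We make two remarks. First, the proof shows that $F(n^{-1/2})$ is unavoidable even when $\mathcal S$ is known. For two classes with strong signals, dimension one is therefore harder than dimension three whenever $s\log(ep/s)=o(n^{1/4})$.

Second, a single possibly weak direction changes the exponent. For $K=2$, $d=1$ and $\tau_1=c_0$, the risk is $\varepsilon^2+n^{-3/4}$. Allowing a second direction, with $\tau_2=0$, raises it to $\{s\log(ep/s)/n\}^{3/4}$.

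Theorem 1 also improves (2) for the original classifier, without sample splitting.

**Corollary 1.** *Assume (1), (C1), and the assumptions (A1)–(A7), sample size condition and tuning choices of Theorem 3 of ZZH. Let $s=|\mathcal A|$, $d=\dim\mathcal S$ and $x=s^2\log p/(n\sigma_d^2)\le1$. With probability at least $1-Cp^{-C'}$, their classifier satisfies*

$$\mathcal E(\widehat\phi)\lesssim\begin{cases}x^{1/2},&K\ge3,\\ x^{3/4},&K=2,\\ x,&K=2,\ d\ge3.\end{cases}$$

*Here constants may also depend on those in their assumptions. Under the same assumptions, no classifier admits a larger exponent in any of the three lines.*

Theorem 4 of ZZH uses three further assumptions, stated in their supplement. We do not use them, and our lower bounds refer to the classes specified here.

## 5 Extensions: polynomial-time classification

Put

$$\varepsilon_1=\sqrt{s\log(p\vee n)/n},\qquad\gamma=\sqrt{s^2\log(p\vee n)/n}.$$

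Polynomial time refers to both training and prediction, on every input. As usual, we ignore finite-precision issues and allow exact Gaussian sampling.

**Theorem 3** (Polynomial-time upper bound). *There are constants $c_0,C_1>0$ such that, if $\gamma\le c_0$, then*

$$\sup_\Theta\mathrm E\,\mathcal E(\widehat\phi_{\rm col})\lesssim\begin{cases}\psi(\varepsilon_1)+F(n^{-1/2}),&\tau_d\ge C_1\gamma,\\ F(\gamma),&\tau_d<C_1\gamma.\end{cases}$$

For $p\ge n$, the condition $\tau_d\ge C_1\gamma$ has the form of Assumption (A7) of ZZH. The first line matches Theorem 2 whenever $\log(p\vee n)\lesssim\log(ep/s)$. The next result addresses the second line.

**Theorem 4** (Reduction from sparse PCA). *Consider a sequence of problems with $d<s<p$, $\tau_1\le c_0$, $4\tau_d\le\vartheta\le c_0$ and $n\vartheta^2\to\infty$. Suppose that a randomized polynomial-time classifier satisfies*

$$\sup_\Theta\mathrm E\,\mathcal E(\widehat\phi)=o\{F(\vartheta)\}.$$

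*Then a randomized polynomial-time test distinguishes $N(0,I)$ from $N(0,I+\vartheta uu^\top)$ using $2n$ observations in $\mathbb R^{p-d+1}$. Its error probabilities tend to zero uniformly over unit vectors $u$ with at most $s-d+1$ nonzero entries.*

The reduction is unconditional. Its interpretation rests on the hardness of sparse principal component detection (Berthet and Rigollet, 2013). Under the planted clique conjecture, Brennan and Bresler (2019, Theorem 1.1) exclude such tests for spikes up to $s/\sqrt n$, apart from logarithmic factors, when $s=o(n^{1/6}\wedge p^{1/2})$. Wherever this hardness holds and $\tau_d$ lies below the hard spike size by a factor of four, $F(\gamma)$ is the best polynomial-time rate up to logarithms.

For example, take $K=2$, $d=4$ and $\tau_1=\tau_2=\tau_3=c_0$. The minimax risk is $s\log(ep/s)/n$ for every $\tau_4$. Up to logarithms and subject to the conjecture, the polynomial-time risk is $s/n$ when $\tau_4\gg s/\sqrt n$ and $s^2/n$ when $\tau_4\ll s/\sqrt n$.

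## 6 Discussion

Under our conditions, the three features of (2) have different explanations. The exponent $1/3$ can be improved for the same classifier. The smallest singular value is the right statistical parameter for three or more classes, while two classes depend on the top three. The factor $s^2$ is statistically unnecessary, but appears to be the computational price of a small eigen-gap.

Our constants depend on $d$ and $K$, and we have not treated their growth. The $n^{-3/4}$ example uses unequal priors, and the multiclass examples allow two classes to coincide or nearly coincide. Subclasses with exactly balanced priors or pairwise separation may have faster rates.

## Supplementary Materials

We use three standard facts.

**(F1)** If a real random variable $V$ has characteristic function $\chi$, then $\Pr(|V|\le t)\le Ct\int_0^{1/t}|\chi(u)|\,du$ (Esseen, 1966).

**(F2)** There is a universal $c>0$ with the following property. If $L\ge2$ distributions have pairwise Kullback–Leibler divergences at most $c\log L$, every test among them errs with probability at least $c$ under one of them (Tsybakov, 2009, Theorems 2.2 and 2.5).

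**(F3)** For $n$ i.i.d. vectors in $\mathbb R^q$ with bounded sub-Gaussian norm, the empirical second-moment matrix has spectral error $O\{\sqrt{(q+t)/n}+(q+t)/n\}$ with probability at least $1-2e^{-t}$ (Vershynin, 2012, Remark 5.40).

Under (C1), fact (F3) applies to $1(Y=k)\widetilde X$ and its projections. Also, $(\pi_k,\mu_k,\Sigma_k)$ is a Lipschitz function of $\Xi_k$ in spectral norm, on a fixed neighborhood of the set allowed by (C1). The Lipschitz constant does not depend on the dimension.

### S.1 Proof of Proposition 1

Let $L=\Sigma_1N$ and $B=\mathrm{Cov}\{\mathrm E(X\mid Y)\}$. The range of $B$ is spanned by the vectors $\mu_k-\mu_1$. Since $\Delta_k-\Delta_1=\Sigma_k-\Sigma_1$ and $\sum_k\pi_k\Delta_k=-B$, we have $\mathrm{span}(L)\subseteq\mathrm{span}(\Delta_1,\dots,\Delta_K)$. Conversely,

$$\Delta_k=(\Sigma_k-\Sigma_1)-\sum_l\pi_l(\Sigma_l-\Sigma_1)-\sum_l\pi_l(\mu_l-\mu_1)(\mu_l-\mathrm EX)^\top.$$

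Thus $(\Delta_1,\dots,\Delta_K)=LT$ with $\|T\|\lesssim1$, and the two spans agree.

The identity $\Sigma^{-1}=\Sigma_1^{-1}+\Sigma_1^{-1}\Delta_1\Sigma^{-1}$ gives $\mathcal S\subseteq\mathrm{span}(N)$, and the dimensions are equal. Furthermore, $\tau_j\le\sigma_j(\Sigma^{-1}LT)\lesssim\sigma_j(N)$.

If $J\supseteq\mathcal A$, the rows of $N$ outside $J$ vanish. Hence $N_{J*}=\Sigma_{1,JJ}^{-1}L_{J*}$, which proves the statement about the marginal model. The matrix $D_k=N_k\Sigma_1^{-1}$ is symmetric with range in $\mathcal S$, so it is supported on $J\times J$. Therefore

$$N_k=D_k\Sigma_1=(N_k)_{*J}\,\Sigma_{1,JJ}^{-1}\Sigma_{1,J*}.$$

The last two factors have product of norm at most $m^2$, which proves (4). ∎

### S.2 Two anti-concentration lemmas

In this section $K=2$. Call a random vector $Z$ of dimension at most $2d$ *tame* if its density is $O\{\exp(-\|z\|^2/v)\}$ for a constant $v\ge1$. Write $W=1+\|Z\|^2$, and let $P'$ denote $N(0,vI)$. For any Borel set $E$ and integer $\ell\ge1$,

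$$\Pr(Z\in E,\ \ell\le W<\ell+1)\lesssim e^{-\ell/(2v)}P'(E).\tag{S1}$$

**Lemma S1.** *Let $Z$ be tame, and let $Q(z)=z^\top Az+g^\top z+c$ with $A$ symmetric and $\sigma_j(A,g)\gtrsim\tau_j$ for $j\le3$. Then*

$$\mathrm E\big[|Q(Z)|\,1\{|Q(Z)|\le tW\}\big]\lesssim F(t).$$

*Proof.* Rotate so that $A=\mathrm{diag}(a_i)$, and order $\omega_i=\max(2|a_i|,|g_i|)$ decreasingly. Deleting the first $j-1$ rows of $(A,g)$ leaves a matrix of norm $O(\omega_j)$. Hence $\omega_j\gtrsim\tau_j$.

For a standard normal $\xi$, put $D=1+4a_i^2u^2$. Using $e^{-x/2}\le(1+2x)^{-1/4}$,

$$\big|\mathrm Ee^{\mathrm iu(a_i\xi^2+g_i\xi)}\big|=D^{-1/4}e^{-g_i^2u^2/(2D)}\le(D+2g_i^2u^2)^{-1/4}\le(1+\omega_i^2u^2)^{-1/4}.$$

Increasing the variance to $v$ only increases the coefficients. Under $P'$, the characteristic function of $Q$ is therefore $O\{\prod_{j\le3}(1+\tau_j|u|)^{-1/2}\}$.

Let $t_j=\tau_j\vee t$. For $0\le u\le1/t$ we have $1+\tau_ju\ge\max(1,t_ju)$. Fact (F1) gives

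$$P'(|Q|\le t)\lesssim t\left\{\int_0^{1/t_2}\frac{du}{\sqrt{t_1u}}+\int_{1/t_2}^{1/t_3}\frac{du}{u\sqrt{t_1t_2}}+\int_{1/t_3}^\infty\frac{du}{\sqrt{t_1t_2t_3u^3}}\right\}\lesssim t\rho(t).$$

By (S1) and (3), the required expectation is $\lesssim\sum_{\ell\ge1}e^{-\ell/(2v)}F\{(\ell+1)t\}\lesssim F(t)$. ∎

The second lemma removes the logarithm when the perturbation is proportional to the gradient.

**Lemma S2.** *Let $Z=(z,w)\in\mathbb R^2\times\mathbb R^2$ be tame. Let $Q(z)=z^\top Az+g^\top z+c$ with $A$ symmetric and $\sigma_j(A,g)\gtrsim\tau_j>0$ for $j=1,2$. If a $2\times2$ matrix $\mathbf S$ satisfies $\|\mathbf S(A,g)\|\lesssim r$, then*

$$\mathrm E\big[|Q(z)|\,1\{|Q(z)|\le|w^\top\mathbf S\nabla Q(z)|\}\big]\lesssim r^2/\sqrt{\tau_1\tau_2}.$$

*Proof.* Diagonalize $A$ as before, absorbing the rotation into $\mathbf S$. Define

$$\xi_i=(2a_iz_i+g_i)/\omega_i,\qquad\kappa=\sqrt{\omega_2/\omega_1},\qquad V=\max(|\xi_1|/\kappa,|\xi_2|).$$

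We first show that

$$|w^\top\mathbf S\nabla Q(z)|\lesssim rW\min(1,V).\tag{S2}$$

This is immediate if $V\ge1/2$. Otherwise both $|\xi_i|\le1/2$, and then $\omega_i\le4|a_i|(1+|z_i|)$. Indeed, this is clear if $\omega_i=2|a_i|$, while $\omega_i=|g_i|$ forces $|2a_iz_i|\ge|g_i|/2$. The columns of $\mathbf S$ satisfy $|a_i|\|\mathbf S_i\|\lesssim r$. Substituting into $\mathbf S\nabla Q=\sum_i\mathbf S_i\omega_i\xi_i$ proves (S2).

Next, for $h,t>0$,

$$P'(|\xi_i|\le h)\lesssim h,\qquad P'(|Q|\le t,\ |\xi_i|\ge h\mid z_{3-i})\lesssim t/(\omega_ih).\tag{S3}$$

For the first bound we may assume $h\le1/2$. Write $\xi_i=\alpha z_i+\alpha'$, where $\max(|\alpha|,|\alpha'|)=1$. The cases $|\alpha|=1$ and $\alpha=0$ are clear. Otherwise the event is an interval of length $2h/|\alpha|$ inside $\{|z_i|\ge1/(2|\alpha|)\}$, where the density is $O(|\alpha|)$. For the second bound, $\{|\xi_i|\ge h\}$ consists of at most two intervals. On each, $Q$ is monotone in $z_i$ with slope at least $\omega_ih$ in absolute value.

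The sets $E_0=\{V\ge1\}$ and $E_j=\{2^{-j}\le V<2^{1-j}\}$, $j\ge1$, cover the space up to a null set. With $h=2^{-j}$,

$$E_j\subseteq\{|\xi_1|\ge\kappa h,\ |\xi_2|\le2h\}\cup\{|\xi_1|\le\kappa h,\ |\xi_2|\ge h\},$$

where the condition $|\xi_2|\le2h$ is omitted for $j=0$. By (S3) and independence under $P'$,

$$P'(\{|Q|\le t\}\cap E_j)\lesssim h\frac{t}{\omega_1\kappa h}+\kappa h\frac{t}{\omega_2h}\lesssim\frac{t}{\sqrt{\tau_1\tau_2}}.$$

By (S1) and (S2), the expectation in the lemma is

$$\lesssim\sum_{j\ge0}\sum_{\ell\ge1}e^{-\ell/(2v)}\frac{(r\ell2^{-j})^2}{\sqrt{\tau_1\tau_2}}\lesssim\frac{r^2}{\sqrt{\tau_1\tau_2}}.\qquad∎$$

### S.3 Proof of Theorem 1

**Step 1: normalization.** By (3), we may assume that $b$ is below a small constant. Replace $X$ by $\Sigma_1^{-1/2}(X-\mu_1)$. This maps both subspaces by $\Sigma_1^{1/2}$, and multiplies $N$ on the left by $\Sigma_1^{1/2}$ and on the right by a well-conditioned matrix. QDA is affine equivariant, and $r$, $\zeta$, $b$ and $\sigma_j(N)$ change by bounded factors. We may thus assume $\mu_1=0$ and $\Sigma_1=I$. By appending independent standard normal predictors, we may also assume $p\ge2d$.

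**Step 2: principal angles.** If $\dim\mathcal S<d$, enlarge $\mathcal S$ to dimension $d$ using vectors in $\mathrm{span}(\widehat\beta)\cap\mathcal S^\perp$. This leaves $\zeta$ unchanged. Choose orthonormal bases $U$ of this space and $\widehat U$ of $\mathrm{span}(\widehat\beta)$ such that

$$\widehat U=U\mathbf C+U_\perp\mathbf S.$$

Here $(U,U_\perp)$ has orthonormal columns, and $\mathbf C,\mathbf S$ are the diagonal matrices of cosines and sines of the principal angles.

Put $z=U^\top X$, $w=U_\perp^\top X$ and $\widehat z=\mathbf Cz+\mathbf Sw$. By Proposition 1, $\mu_k=U\nu_k$ and $\Sigma_k=I+U\Gamma_kU^\top$ for some $\nu_k$ and symmetric $\Gamma_k$. In particular, the Bayes rule depends only on $z$. The matrix $G=(\nu_2,\dots,\nu_K,\Gamma_2,\dots,\Gamma_K)$ satisfies $NN^\top=UGG^\top U^\top$. Hence

$$\sigma_j(G)\gtrsim\tau_j,\qquad r=\|\mathbf SG\|,\qquad\zeta=\|\mathbf S\|,\qquad\zeta\tau_d\lesssim r\lesssim\zeta.\tag{S4}$$

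Given $Y=k$, the laws of $z$ and $\widehat z$ are $N(\nu_k,I+\Gamma_k)$ and $N(\mathbf C\nu_k,I+\mathbf C\Gamma_k\mathbf C)$. Since $0\le I-\mathbf C\le\mathbf S^2$ entrywise, $\|(I-\mathbf C)G\|\le\zeta r$. The parameters of these two laws therefore differ by $O(\zeta r)$.

**Step 3: a bound for every $K$.** Let $f$, $\widetilde f$ and $\widehat f$ be the densities on $\{1,\dots,K\}\times\mathbb R^d$ of $(Y,z)$, of $(Y,\widehat z)$, and of the fitted model. On bounded, well-conditioned parameter sets these densities are Lipschitz in their parameters in $L_1$. So are the coefficients of their log odds.

Let $\widetilde R$ be the Bayes risk based on $\widehat z$. The Bayes risk of a density $f$ is $1-\int\max_kf(k,\cdot)$, and $\widehat\phi$ maximizes $\widehat f(k,\cdot)$. Consequently,

$$\widetilde R-R(\phi^*)\le\|\widetilde f-f\|_1\lesssim\zeta r,\qquad R(\widehat\phi)-\widetilde R\le\|\widehat f-\widetilde f\|_1\lesssim b.\tag{S5}$$

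By (S4), $\zeta r\lesssim\min\{\zeta^2,r^2/(r\vee\tau_d)\}$. This proves the theorem for $K\ge3$.

**Step 4: two classes.** Let $Q,\widetilde Q,\widehat Q$ be the log odds of class 2 under $f,\widetilde f,\widehat f$. Write $Q(z)=z^\top Az+g^\top z+c$, $\nu=\nu_2$ and $\Gamma=\Gamma_2$. Then

$$(g,2A)=(I+\Gamma)^{-1}(\nu,\Gamma),\qquad 2A=\Gamma(I+\Gamma)^{-1},\qquad g=\nu-2A\nu.$$

The first identity gives $\sigma_j(A,g)\gtrsim\tau_j$. The other two give $\|\mathbf S(A,g)\|\lesssim r$.

We have $\widehat z-z=\mathbf Sy$ with $y=w-\mathbf S(I+\mathbf C)^{-1}z$. Hence $Q(\widehat z)-Q(z)=y^\top\mathbf S\nabla Q(z)+y^\top\mathbf SA\mathbf Sy$. With $W=1+\|z\|^2+\|w\|^2$, it follows that

$$\widetilde Q(\widehat z)-Q(z)=w^\top\mathbf S\nabla Q(z)+O(\zeta r)W,\qquad|\widehat Q(\widehat z)-\widetilde Q(\widehat z)|\lesssim b(1+\|\widehat z\|^2).\tag{S6}$$

Since $|f(2,\cdot)-f(1,\cdot)|\le|Q|\{f(1,\cdot)+f(2,\cdot)\}$, the rule based on the sign of any function $Q'$ has excess risk at most

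$$\mathrm E\big[|Q|\,1\{|Q|\le|Q'-Q|\}\big].\tag{S7}$$

Both $(z,w)$ and $\widehat z$ are tame. By (S6), $|\widehat Q(\widehat z)-Q(z)|\lesssim(r+b)W$, so Lemma S1 yields

$$\mathcal E(\widehat\phi)\lesssim F(r)+F(b).\tag{S8}$$

Suppose first that $\zeta\ge1/2$. The bound by $\zeta^2$ is trivial. Also $r\gtrsim\tau_d$, so $F(r)\le F(r\vee\tau_d)\lesssim\psi(r)$, and (S8) suffices.

Now suppose that $\zeta<1/2$. Then $\mathbf C$ is well conditioned, so $\sigma_j(\mathbf C\nu,\mathbf C\Gamma\mathbf C)\gtrsim\tau_j$. Applying (S7) and Lemma S1 to $(Y,\widehat z)$ gives $R(\widehat\phi)-\widetilde R\lesssim F(b)$. Together with (S5), this proves the bound by $\zeta^2+F(b)$. It also proves the bound by $\psi(r)+F(b)$ when $d=1$, because then $\psi(r)=r^2/(r\vee\tau_1)$.

If $d\ge3$ or $r\ge\tau_d$, then $\psi(r)=F(r)$ and (S8) suffices. The remaining case is $d=2$ and $r<\tau_2$. Apply (S7) with $Q'=\widetilde Q(\widehat z)$. On the event in (S7), $|Q|$ is at most twice one of the two terms in the first expansion of (S6), in absolute value. Lemmas S2 and S1, with $\zeta r\lesssim r^2/\tau_2$, give

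$$\widetilde R-R(\phi^*)\lesssim\frac{r^2}{\sqrt{\tau_1\tau_2}}+F(r^2/\tau_2)\le\frac{2r^2}{\sqrt{\tau_1\tau_2}}=2\psi(r).$$

The second inequality uses $x\{1+\log(1/x)\}\le1$ at $x=r^2/\tau_2^2$. ∎

### S.4 Proof of the upper bound in Theorem 2

There are at most $(ep/s)^{2s}$ sets of at most $2s$ predictors. Fact (F3), a union bound and integration of the tail give $\mathrm E\|\widehat\Xi-\Xi\|_{(2s)}^2\lesssim\varepsilon^2$.

Mark the model selected in Section 3.1 by a prime. Then

$$\|\Xi'-\Xi\|_{(2s)}\le2\|\widehat\Xi-\Xi\|_{(2s)}+\varepsilon.$$

Take $J=\mathcal A\cup\mathcal A'$. By Proposition 1, $N^J$ and $N'^J$ are the same Lipschitz function of the respective moments of $(Y,X_J)$. Since $(I-P_{\widehat\beta})N'^J=0$, inequality (4) gives

$$r\lesssim\|N^J-N'^J\|\lesssim\|\Xi'-\Xi\|_{(2s)}.$$

Thus $\mathrm Er^2\lesssim\varepsilon^2$. Conditionally on $\widehat\beta$, fact (F3) in dimension $d+1$ gives $\mathrm Eb^2\lesssim1/n$. Theorem 1 and (3) complete the proof. ∎

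### S.5 Proof of the lower bound in Theorem 2

**A family of models.** Let $P_0=N(0,I_p)$, with density $\varphi_p$ and expectation $\mathrm E_0$. Put $Q_1=0$ and $Q_k(x)=x^\top A_kx+c_k$ for $k\ge2$. Each $A_k$ is symmetric of rank at most $d$, and $\|A_k\|,|c_k|\le2c_0$. Consider the joint density proportional to $e^{Q_k(x)}\varphi_p(x)$. It has

$$\mu_k=0,\qquad\Sigma_k=(I-2A_k)^{-1},\qquad\pi_k\propto e^{c_k}\det(I-2A_k)^{-1/2},$$

where $A_1=0$ and $c_1=0$. For small $c_0$, condition (C1) holds. The SAVE subspace is spanned by the ranges of the $A_k$, and every $M_k$ is supported on $\mathcal A\times\mathcal A$. Since

$$M_k-M_l=2\Sigma^{-1}\Sigma_k(A_k-A_l)\Sigma_l,$$

for small $c_0$ we have

$$\sigma_j\ge\sigma_j(M_k-M_l)/\sqrt2\ge\sigma_j(A_k-A_l).\tag{S9}$$

The Gaussian and multinomial divergence formulas, together with the rank bound, give for two such models

$$\mathrm{KL}\lesssim\sum_k\{\|A_k-A_k'\|_F^2+(c_k-c_k')^2\}.\tag{S10}$$

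All our examples have $Q_k\le0$ for $k\ge3$. Let $\mathcal D(\phi)$ be the set where $1(\phi=2)\ne1(Q_2>0)$. Then

$$\mathcal E(\phi)=\pi_1\mathrm E_0\big[\max_ke^{Q_k}-e^{Q_\phi}\big]\gtrsim\mathrm E_0\big[(|Q_2|\wedge1)1_{\mathcal D(\phi)}\big].\tag{S11}$$

This gives the following testing principle. Suppose that $L\ge2$ models in $\Theta$ have pairwise $n\,\mathrm{KL}\le c\log L$. Suppose also that for each pair there is a set of $P_0$-probability at least $q$ on which one function $Q_2$ is at least $t$ and the other at most $-t$, where $t\le1$. By (S11), the two excess risks of any rule sum to $\gtrsim tq$. Selecting the model under which a rule has the smallest excess risk defines a test. By (F2), the excess risk is $\gtrsim tq$ with probability at least $c$ under some model.

**Lemma S3.** *Let $a_1\ge\dots\ge a_q\ge0$ with $q\le d$, and set $a_j=0$ for $j>q$. Put $h(z)=-a_1z_1^2+\sum_{j=2}^qa_jz_j^2$ and $t_j=a_j\vee t$, where $t>0$. For independent standard normal $z_j$,*

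$$\Pr\{|h(z)|\le t/2\}\gtrsim\frac{t\{1+\log(t_2/t_3)\}}{\sqrt{t_1t_2}}.$$

*Proof.* If $a_1\le t$, the right side equals one, and it suffices to require $|z_j|\le(2d)^{-1/2}$ for all $j\le q$.

Suppose $a_1>t$, and add a dummy variable $z_2$ if $q=1$. Condition on values $z_j\in[0,1]$ for $j\ge2$, and put $y=\sum_{j\ge2}a_jz_j^2$. The event holds when

$$\sqrt{y/a_1}\le z_1\le\sqrt{(y+t/2)/a_1}.$$

This interval lies in $[0,\sqrt d]$ and has length at least $t/\{4\sqrt{a_1(y+t)}\}$. Also $y+t\lesssim t_2z_2^2+t_3$. The claim follows from

$$\int_0^1\frac{du}{\sqrt{t_2u^2+t_3}}=\frac{\operatorname{arsinh}\sqrt{t_2/t_3}}{\sqrt{t_2}}\gtrsim\frac{1+\log(t_2/t_3)}{\sqrt{t_2}}.\qquad∎$$

**The term $F(n^{-1/2})$.** Let $z=(x_1,\dots,x_d)$ and $\delta=c'n^{-1/2}$, with $c'$ small. Consider the pair of models

$$\begin{aligned}K=2:&\quad Q_2^\pm=-\tau_1z_1^2+\textstyle\sum_{j=2}^d\tau_jz_j^2\pm\delta;\\ K\ge3:&\quad Q_2^\pm=\pm\delta,\qquad Q_k=-\textstyle\sum_{j=1}^d\tau_jz_j^2\quad(k\ge3).\end{aligned}\tag{S12}$$

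Both belong to $\Theta$ by (S9), and they have the same SAVE subspace. By (S10), $n\,\mathrm{KL}\lesssim c'^2$. We have $Q_2^+\ge\delta/2$ and $Q_2^-\le-\delta/2$ with $P_0$-probability $\gtrsim\delta\rho(\delta)$. This follows from Lemma S3 when $K=2$ and is trivial otherwise. The testing principle gives a lower bound of order $F(\delta)\gtrsim F(n^{-1/2})$.

**The term $\psi(\varepsilon)$.** Now write $x=(z,w)\in\mathbb R^{d-1}\times\mathbb R^{p-d+1}$. Let $a>0$ satisfy $\tau_d\le a\le c_0$, and put $a_j=\tau_j\vee a$ for $j<d$. For $K=2$, let $h(z)$ be the form in Lemma S3 with $q=d-1$. For $K\ge3$ or $d=1$, let $h=0$.

Given a unit vector $u$ with at most $s-d+1$ nonzero entries, define the model $\theta(a,u)$ by

$$Q_2=h(z)+a\{(u^\top w)^2-2\},\qquad Q_k=-\sum_{j<d}a_jz_j^2\quad(k\ge3).\tag{S13}$$

It belongs to $\Theta$, by (S9) applied to $A_2-A_1$ if $K=2$ and to $A_2-A_3$ otherwise. Let $\mathcal B=\{|h(z)|\le a/2\}$. Lemma S3 gives

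$$P_0(\mathcal B)\gtrsim a\rho(a),\qquad Q_2=a\{(u^\top w)^2-T(z)\}\ \text{ with }T(z)\in[3/2,5/2]\text{ on }\mathcal B.\tag{S14}$$

We use a local packing of the kind familiar from sparse PCA (Cai et al., 2013). There is a set $\mathcal V$ of at least two $(s-d)$-sparse unit vectors in $\mathbb R^{p-d}$, with pairwise inner products in $[0,1/2]$ and $\log|\mathcal V|\gtrsim s\log(ep/s)$.

To see this, put $p'=p-d\ge2$. If $p'<16$, take two coordinate vectors. Otherwise let $k=\min(s-d,\lfloor p'/16\rfloor)$, so that $k\asymp s$. A random $k$-subset meets a fixed one in more than $k/2$ points with probability at most $(4k/p')^{k/2}$. Greedy selection gives at least $\{p'/(4k)\}^{k/2}$ subsets with overlaps at most $k/2$. Take their normalized indicators.

Set $a=\varepsilon\vee\tau_d$ and $\alpha=c'\varepsilon/a$, with $c'\le1/4$ small. For $v\in\mathcal V$ let $u_v=(\sqrt{1-\alpha^2},\alpha v^\top)^\top$. By (S10), the models $\theta(a,u_v)$ have pairwise $n\,\mathrm{KL}\lesssim na^2\alpha^2\lesssim c'^2\log|\mathcal V|$.

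Write $w=(w_0,w')$. For distinct $v,v'$, consider the event

$$z\in\mathcal B,\qquad v^\top w'\in[2,3],\qquad v'^\top w'\in[-3,-2],\qquad\big|\sqrt{1-\alpha^2}\,w_0-\sqrt{T(z)}\big|\le\alpha.$$

Its $P_0$-probability is $\gtrsim\alpha P_0(\mathcal B)$. On it, $u_v^\top w\ge\sqrt T+\alpha$ and $0\le u_{v'}^\top w\le\sqrt T-\alpha$. The two functions $Q_2$ are therefore at least $a\alpha$ and at most $-a\alpha$, respectively. The testing principle gives a lower bound of order

$$a\alpha\cdot\alpha\cdot a\rho(a)=c'^2\varepsilon^2\rho(\varepsilon\vee\tau_d)=c'^2\psi(\varepsilon).$$

The larger of the two lower bounds is at least half their sum. ∎

### S.6 Proof of Corollary 1

Take $\tau_j=\sigma_j$. Under the stated assumptions, Theorems 2 and 3 of ZZH show that, with probability at least $1-Cp^{-C'}$, their $\widehat\beta$ has $d$ columns, is supported on $\mathcal A$, and satisfies $\|P_{\widehat\beta}-P_{\mathcal S}\|_F^2\lesssim x$. On this event $\zeta^2\lesssim x$. Principal vectors give an orthonormal basis $\beta$ of $\mathcal S$ with $\|\widehat\beta-\beta\|\le2\zeta$.

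Let $b_0$ and $b_1$ be the largest spectral errors of the empirical moment matrices $\Xi_k$ for $(Y,\beta^\top X)$ and $(Y,X_{\mathcal A})$, respectively. The quantity $b_0$ does not depend on the choice of orthonormal basis. Deterministically, $b\lesssim b_0+\zeta b_1$.

By (F3), with probability at least $1-C/p$, we have $b_0\lesssim t:=\sqrt{\log p/n}$ and $b_1^2\lesssim(s+\log p)/n\lesssim x$. Theorem 1 and (3) give

$$\mathcal E(\widehat\phi)\lesssim\zeta^2+F(b_0)+\zeta b_1\lesssim x+F(t).$$

Always $F(t)\le t$. For $K=2$, the inequality $1+\log y\le2\sqrt y$ gives $F(t)\le2t^{3/2}/\sqrt{\sigma_1}$. If also $d\ge3$, then $F(t)\le t^2/\sigma_3$. The three upper bounds follow from $t\le\sigma_d\sqrt x$ and $\sigma_d\lesssim1$.

For sharpness, take (S12) with $\tau_1=\dots=\tau_d=c_0$ and $p=n$. These centered models have $d$ active predictors, diagonal covariances and signals of constant size. They therefore satisfy (A1)–(A7) for large $n$, with $x\asymp(\log n)/n$. Section S.5 gives, with probability bounded away from zero, excess risk $\gtrsim n^{-1/2}$ for $K\ge3$. For $K=2$ it gives $n^{-3/4}$ when $d=1$ and $n^{-1}$ when $d\ge3$. ∎

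### S.7 Proof of Theorem 3

In each round, condition on $\mathcal U$, which has at most $p+d$ elements. Every target lies in $\mathcal S$, is $s$-sparse and has bounded norm. Apply (F3) to the $O(p^2)$ relevant two-dimensional projections of $X$. With probability at least $1-n^{-2}$, every target is feasible in (5) and $\|\widehat\Sigma_1-\Sigma_1\|_{\max}\le\lambda$.

On this event, $y=\widehat x-x$ satisfies $\|y\|_1\le2\sqrt s\|y\|$ and $\|\widehat\Sigma_1y\|_\infty\le2\lambda$. Hence

$$\|y\|^2/m\le y^\top\Sigma_1y\le2\lambda\|y\|_1+\lambda\|y\|_1^2\le4\lambda\sqrt s\|y\|+4s\lambda\|y\|^2.$$

Since $s\lambda=C\gamma$ is small, $\|y\|\lesssim\varepsilon_1$.

Among the targets, choose a basis of their span with maximal volume. It has at most $d$ elements. By Cramer's rule, every target is a combination of these elements with coefficients in $[-1,1]$. The span of their estimates is thus within $O(\varepsilon_1)$ of every estimate. It follows that the selected subspace is within $O(\varepsilon_1)$ of every target.

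In both rounds the targets include all $O(s)$ columns of $N^{\mathcal A}$. By (4), both outputs satisfy $r\lesssim\sqrt s\,\varepsilon_1=\gamma$.

Now suppose that $\tau_d\ge C_1\gamma$. Then $\dim\mathcal S=d$, and the first output has $\zeta\le r/\sigma_d(N)\lesssim1/C_1$. For large $C_1$, its basis $V$ is within $1/(2m^2)$ of an orthonormal basis $\beta$ of $\mathcal S$. Thus $\|(\beta^\top\Sigma_1V)^{-1}\|\le2m$. With $D_k$ as in Section S.1, $N_k=D_k\beta\beta^\top\Sigma_1$, so

$$N_k=(N_kV)(\beta^\top\Sigma_1V)^{-1}\beta^\top\Sigma_1.$$

The $d$ columns of $N_kV$ are targets in the second round, as are the mean columns of $N$. The second output therefore has $r\lesssim\varepsilon_1$.

Finally, apply Theorem 1 with $\mathrm Eb^2\lesssim1/n$. The failure probability $2n^{-2}$ is absorbed because $F(n^{-1/2})\gtrsim1/n$. When $\tau_d<C_1\gamma$, use $\psi(\gamma)+F(n^{-1/2})\lesssim F(\gamma)$. ∎

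### S.8 Proof of Theorem 4

Put $a=\vartheta/(2+2\vartheta)$, so that $\tau_d\le\vartheta/4\le a\le c_0$. Consider the model $\theta(a,u)$ of (S13). The law of $(Y,z)$ is known and does not depend on $u$. Given $Y$, the vector $w$ is independent of $z$. Its law is $N(0,I+\vartheta uu^\top)$ in class 2 and $N(0,I)$ in every other class.

Simulate $n$ labeled observations, taking the vectors $w$ of class 2 from the first half of the detection sample. Train $\widehat\phi$ on them. Under the alternative, the training law is exactly $\theta(a,u)$. Markov's inequality, (3) and (S14) give

$$\mathcal E(\widehat\phi)=o_P\{aP_0(\mathcal B)\}.$$

This estimate and all those below are uniform in $u$. By (S11),

$$\mathrm E_0\big[\{|(u^\top w)^2-T(z)|\wedge1\}1_{\mathcal D(\widehat\phi)}\mid\mathcal B\big]=o_P(1).$$

For $t\le1$ we have $P_0\{|(u^\top w)^2-T(z)|\le t\mid\mathcal B\}\lesssim t$. It follows that $P_0\{\mathcal D(\widehat\phi)\mid\mathcal B\}=o_P(1)$.

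We recover $u$ from the principal Hessian matrix (Li, 1992) of the classifier,

$$\Lambda=\mathrm E_0\big[1(\widehat\phi=2)(ww^\top-I)\mid\mathcal B\big].$$

Replacing $1(\widehat\phi=2)$ by $1(Q_2>0)$ gives the matrix $g_0uu^\top$, where $g_0=\mathrm E_0\{2\sqrt T\varphi_1(\sqrt T)\mid\mathcal B\}\gtrsim1$. By the Cauchy–Schwarz inequality,

$$\|\Lambda-g_0uu^\top\|\le\big[2P_0\{\mathcal D(\widehat\phi)\mid\mathcal B\}\big]^{1/2}=o_P(1).$$

The set $\mathcal B$ is known, and $P_0(\mathcal B)\gtrsim a\gtrsim n^{-1/2}$. Draw $np^2$ points from $P_0$ and retain those in $\mathcal B$. With probability tending to one, $\gtrsim\sqrt n\,p^2$ points remain. Each summand has mean squared Frobenius norm $O(p^2)$, so their empirical average estimates $\Lambda$ with error $o_P(1)$. Its leading unit eigenvector $\widehat u$ therefore satisfies $(\widehat u^\top u)^2\to1$ in probability.

Reject the null when the average of $(\widehat u^\top w_i)^2$ over the unused $n$ observations exceeds $1+\vartheta/2$. Given $\widehat u$, this average has variance $O(1/n)$. Its mean is $1$ under the null and $1+\vartheta(\widehat u^\top u)^2$ under the alternative. Since $n\vartheta^2\to\infty$, Chebyshev's inequality shows that both error probabilities vanish. Every step takes polynomial time. ∎

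## References

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *The Annals of Statistics*, 35:608–633.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. In *Conference on Learning Theory*.

Brennan, M. and Bresler, G. (2019). Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness. arXiv:1902.07380.

Cai, T. T., Ma, Z., and Wu, Y. (2013). Sparse PCA: Optimal rates and adaptive estimation. *The Annals of Statistics*, 41:3074–3110.

Cai, T. T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *The Annals of Statistics*, 49:1537–1568.

Candès, E. and Tao, T. (2007). The Dantzig selector: Statistical estimation when p is much larger than n. *The Annals of Statistics*, 35:2313–2351.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248.

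Cook, R. D. and Weisberg, S. (1991). Discussion of sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86:328–332.

Cook, R. D. and Yin, X. (2001). Dimension reduction and visualization in discriminant analysis. *Australian & New Zealand Journal of Statistics*, 43:147–199.

Esseen, C. G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 5:210–216.

Gao, C., Ma, Z., and Zhou, H. H. (2017). Sparse CCA: Adaptive estimation and computational barriers. *The Annals of Statistics*, 45:2074–2101.

Gaynanova, I. and Wang, T. (2019). Sparse quadratic classification rules via linear dimension reduction. *Journal of Multivariate Analysis*, 169:278–299.

Götze, F., Naumov, A., Spokoiny, V., and Ulyanov, V. (2019). Large ball probabilities, Gaussian comparison and anti-concentration. *Bernoulli*, 25:2538–2563.

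Jiang, B., Wang, X., and Leng, C. (2018). A direct approach for sparse quadratic discriminant analysis. *Journal of Machine Learning Research*, 19:1098–1134.

Jin, Y. and Luo, W. (2025). A unified generalization of the inverse regression methods via column selection. *Journal of the Royal Statistical Society Series B*, qkaf038.

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma. *Journal of the American Statistical Association*, 87:1025–1039.

Li, Q. and Shao, J. (2015). Sparse quadratic discriminant analysis for high dimensional data. *Statistica Sinica*, 25:457–473.

Pardoe, I., Yin, X., and Cook, R. D. (2007). Graphical tools for quadratic discriminant analysis. *Technometrics*, 49:172–183.

Tan, K., Shi, L., and Yu, Z. (2020). Sparse SIR: Optimal rates and adaptive estimation. *The Annals of Statistics*, 48:64–85.

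Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

Wang, W., Wu, J., and Yao, Z. (2021). High dimensional quadratic discriminant analysis: Optimality and phase transitions. arXiv:2108.10802.

Wang, Y. and Wang, T. (2026). Multi-group quadratic discriminant analysis via projection. arXiv:2601.05415.

Wu, R. and Hao, N. (2022). Quadratic discriminant analysis by projection. *Journal of Multivariate Analysis*, 190:104987.

Zeng, J., Zhang, X., and Hao, N. Second-order sparse sufficient dimension reduction with applications to quadratic discriminant analysis. Manuscript.
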